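\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}(\nabla,\bullet)}
\newcommand{\SK}{\mathbf{K}^{\nabla\bullet}}
\newcommand{\SF}{\mathbf{K4}^{\nabla\bullet}}
\newcommand{\ST}{\mathbf{T}^{\nabla\bullet}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Completeness for contingency and accident\\ by a choice of loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan proved that his system $\SK$ of contingency and accident is sound and strongly complete for the class of all Kripke frames. We give a simpler proof. We take the usual canonical relation for accident alone, which is reflexive, and show that at each point it also interprets contingency correctly, either as it stands or once the loop at that point is deleted. No further successors have to be constructed for contingency. The same definition gives Fan's completeness theorems for serial, transitive and reflexive frames, and shows that, over $\SK$, one of his four transitivity schemas yields the other three.
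\end{abstract}

\section{Introduction}

A proposition is contingent when it might be true and might be false, and accidental when it is true though it might be false. In a Kripke model, both notions report a disagreement. Contingency ($\nabla$) reports one between two successors of the current world, and accident ($\bullet$) one between the current world and a successor.

Each operator was first studied by itself. Contingency was taken as a primitive by Montgomery and Routley~\cite{MR66}, and its minimal logic was axiomatized by Humberstone~\cite{Hum95} and Kuhn~\cite{Kuhn95}. Fan, Wang and van Ditmarsch~\cite{FWD15} later drew a canonical relation from an `almost definability' schema, which expresses necessity under a side condition. The minimal logic of accident is due to Marcos~\cite{Mar05}; for further completeness results, see~\cite{Ste08,Fan15,GV16}.

Fan~\cite{Fan18} interpreted the two operators over a single relation. His central theorem is that the system $\SK$, recalled below, is sound and strongly complete for all frames. The proof is guided by the validity
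$$\bullet\psi\to\big(\Box\phi\lra\neg\nabla\phi\land\neg{\bullet}(\neg\psi\to\phi)\big).$$
Accordingly, its canonical relation involves both operators and quantifies over the side formula $\psi$. The truth lemma needs three consistency arguments, each backed by its own family of formal derivations, and the model is then modified for serial frames and again for reflexive frames.

Later work on this language deals with bisimulation and Euclidean frames~\cite{Fan21}, and with neighbourhood semantics~\cite{Fan23}. General methods for proving completeness with non-standard modalities have recently been proposed by Ding and Yang~\cite{DY26} and by Yago~\cite{Yago26}, in both cases for languages with a single primitive operator. The proof in~\cite{Fan18} is the simplest earlier proof of the theorem that we know of.\footnote{Axiom names and comparisons refer to the arXiv version of~\cite{Fan18}. We have not consulted the text of its journal version, or that of~\cite{Fan21}.}

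\medskip

Our proof does not try to express necessity. It starts from Marcos's observation that $\bullet$ is blind to loops~\cite{Mar05}. Given a canonical model for $\bullet$, we are therefore free to keep or delete each loop, and we show that this freedom is enough to accommodate $\nabla$. Only one consistency argument remains. It is the familiar one from the logic of accident (cf.~\cite{Ste08,Fan15,GV16}), and we include it in full. Apart from Lindenbaum's lemma and the elementary properties of maximal consistent sets, no result is assumed.

The paper contains the following:
\begin{enumerate}
\item A short proof that $\SK$ is sound and strongly complete for all frames (Sec.~\ref{sec.min})
\item Proofs of Fan's theorems for serial, transitive and reflexive frames, with no change to the definition of the model (Sec.~\ref{sec.ext})
\item A proof that three of the four extra schemas of his transitive system are redundant (Sec.~\ref{sec.trans})
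\end{enumerate}

\section{Syntax and semantics}

Fix a nonempty set $\mathbf{P}$ of propositional variables.

\begin{definition}
The formulas of $\Lang$ are given by
$$\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\nabla\phi\mid\bullet\phi\qquad(p\in\mathbf{P}).$$
The other Boolean connectives and $\top$ are the usual abbreviations. We write $\Delta\phi$ for $\neg\nabla\phi$, and $\circ\phi$ for $\neg{\bullet}\phi$.
\end{definition}

A frame is a pair $\lr{S,R}$ with $S\neq\emptyset$ and $R\subseteq S\times S$. A model $\M=\lr{S,R,V}$ adds a valuation $V:\mathbf{P}\to\mathcal{P}(S)$. We put $R(s)=\{t\mid sRt\}$.

\begin{definition}
Variables and Boolean connectives are interpreted as usual, and
\[
\begin{array}{|lll|}
\hline
\M,s\vDash\nabla\phi&\iff&\M,t\vDash\phi\text{ and }\M,u\nvDash\phi\text{ for some }t,u\in R(s)\\
\M,s\vDash\bullet\phi&\iff&\M,s\vDash\phi\text{ and }\M,t\nvDash\phi\text{ for some }t\in R(s)\\
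\hline
\end{array}
\]
\end{definition}

The witness $t$ in the second clause cannot be $s$, which is why loops do not matter to $\bullet$. They do matter to $\nabla$. Let $p$ be true at $s$ and false at $t$. Then $s$ satisfies $\bullet p\land\Delta p$ if $R(s)=\{t\}$, and $\bullet p\land\nabla p$ if $R(s)=\{s,t\}$.

\section{Minimal axiomatization}\label{sec.min}

\begin{definition}[System $\SK$ \cite{Fan18}]
The axiom schemas and rules of $\SK$ are:
\[
\begin{array}{llll}
\text{A0}&\text{instances of tautologies}&\text{A1}&\bullet\phi\to\phi\\
\text{A2}&\nabla\phi\lra\nabla\neg\phi&\text{A3}&\bullet(\psi\to\phi)\land\phi\to\bullet\phi\\
\text{A4}&\nabla(\phi\land\psi)\to\nabla\phi\vee\nabla\psi&\text{A5}&\bullet(\phi\land\psi)\to\bullet\phi\vee\bullet\psi\\
\text{A6}&\nabla\phi\to\bullet\phi\vee\bullet\neg\phi&\text{A7}&\bullet(\phi\to\psi)\land\bullet(\neg\phi\to\chi)\to\nabla\phi\\[6pt]
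\text{R1}&\dfrac{\phi}{\Delta\phi}&\text{R2}&\dfrac{\phi}{\circ\phi}\\[10pt]
\text{R3}&\dfrac{\phi\lra\psi}{\Delta\phi\lra\Delta\psi}&\text{R4}&\dfrac{\phi\lra\psi}{\circ\phi\lra\circ\psi}\\[10pt]
\text{MP}&\dfrac{\phi\quad\phi\to\psi}{\psi}
\end{array}
\]
\end{definition}

For a given system, $\Gamma\vdash\phi$ means that $\gamma\to\phi$ is a theorem for some finite conjunction $\gamma$ of members of $\Gamma$. The system is strongly complete for a class of frames if $\Gamma\vdash\phi$ whenever $\phi$ holds at every point satisfying $\Gamma$ in every model on a frame of the class.

\begin{proposition}\label{prop.sound}
$\SK$ is sound for the class of all frames.
\end{proposition}

\begin{proof}
A0--A2 are immediate. For A3, a successor refuting $\psi\to\phi$ refutes $\phi$. For A4 and A5, if a conjunction holds at one point and fails at another, so does one of its conjuncts. For A6, if two successors disagree on $\phi$, one of them disagrees with the current point. The antecedent of A7 provides a successor satisfying $\phi$ and a successor satisfying $\neg\phi$. R1 and R2 preserve validity because a valid formula fails nowhere, R3 and R4 because the modal clauses depend only on truth sets, and MP as usual.
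\end{proof}

We turn to completeness. Let $\Lambda$ be $\SK$ or any consistent extension of it by further axiom schemas, and let $S_c$ be the set of maximal $\Lambda$-consistent sets. The letters $s,t,u$ range over $S_c$. The \emph{value} of a formula at $s$ is `true' if it belongs to $s$, and `false' otherwise. Recall that $s\setminus t$ is nonempty whenever $s\neq t$. Put
$$E(s)=\{\phi\mid\phi\land\circ\phi\in s\},\qquad Q(s)=\{t\mid E(s)\subseteq t\},\qquad Q^-(s)=Q(s)\setminus\{s\}.$$
Clearly $s\in Q(s)$. This $Q$ is the standard canonical relation for accident, and the next proposition is its standard property.

\begin{proposition}\label{prop.acc}
$\bullet\phi\in s$ iff $\phi\in s\setminus t$ for some $t\in Q(s)$.
\end{proposition}

\begin{proof}
If $\phi\in s\setminus t$ and $t\in Q(s)$, then $\phi\in s\setminus E(s)$, and so $\bullet\phi\in s$.

For the converse, we check that $E(s)$ is deductively closed. It contains $\top$ by R2 and is closed under conjunction by A5. Let $\alpha\in E(s)$ and $\vdash\alpha\to\beta$. Then $\beta\in s$, and $\circ(\neg\beta\to\alpha)\in s$ by A3. As $\vdash(\neg\beta\to\alpha)\lra\beta$, R4 gives $\circ\beta\in s$, so $\beta\in E(s)$.

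Now let $\bullet\phi\in s$. Then $\phi\in s$ by A1. Since $\phi\notin E(s)$, the set $E(s)\cup\{\neg\phi\}$ is consistent, and any maximal consistent extension of it serves as $t$.
\end{proof}

Say that $\phi$ \emph{splits} a set $X\subseteq S_c$ if it takes both values on $X$. Call $X$ \emph{adequate for $s$} if, for every $\phi$,
$$\nabla\phi\in s\iff\phi\text{ splits }X.$$
This is just what the truth lemma for $\nabla$ asks of the set of successors of $s$. Axiom A6 gives one half of adequacy for $Q(s)$, and A7 gives the other half for $Q^-(s)$.

\begin{proposition}\label{prop.bounds}\
\begin{enumerate}
\item[(a)] If $\nabla\phi\in s$, then $\phi$ splits $Q(s)$.
\item[(b)] If $\phi$ splits $Q^-(s)$, then $\nabla\phi\in s$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By A6, $s$ contains $\bullet\phi$ or $\bullet\neg\phi$. By Prop.~\ref{prop.acc}, some $t\in Q(s)$ disagrees with $s$ on $\phi$, and $s\in Q(s)$ too.

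(b) Let $t,u\in Q^-(s)$ with $\phi\in t$ and $\phi\notin u$. Choose $\psi\in s\setminus t$ and $\chi\in s\setminus u$. Then $(\phi\to\psi)\in s\setminus t$ and $(\neg\phi\to\chi)\in s\setminus u$. By Prop.~\ref{prop.acc}, $s$ contains the antecedent of A7, and hence $\nabla\phi$.
\end{proof}

The key step is that the two remaining halves cannot both fail.

\begin{proposition}\label{prop.choice}
At least one of $Q(s)$ and $Q^-(s)$ is adequate for $s$.
\end{proposition}

\begin{proof}
Suppose neither is. In view of Prop.~\ref{prop.bounds}, there must be
\begin{itemize}
\item a formula $\phi$ with $\Delta\phi\in s$ that splits $Q(s)$, and
\item a formula $\psi$ with $\nabla\psi\in s$ that does not split $Q^-(s)$.
\end{itemize}
By the same proposition, $\phi$ does not split $Q^-(s)$, and $\psi$ splits $Q(s)$. So each of the two formulas splits $Q(s)$ but not $Q^-(s)$. This means that both change their value on passing from $s$ to any other member of $Q(s)$. Hence $\phi\lra\psi$ has the same value throughout $Q(s)$, and $\Delta(\phi\lra\psi)\in s$ by Prop.~\ref{prop.bounds}(a).

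By A2 and A4, the set $\{\alpha\mid\Delta\alpha\in s\}$ is closed under $\neg$ and $\land$, and therefore under $\lra$. Thus $\Delta(\phi\lra(\phi\lra\psi))\in s$. But $\phi\lra(\phi\lra\psi)$ is tautologically equivalent to $\psi$, so R3 gives $\Delta\psi\in s$, a contradiction.
\end{proof}

\begin{definition}[Canonical model]\label{def.cm}
The canonical model of $\Lambda$ is $\M_c=\lr{S_c,R_c,V_c}$, where $V_c(p)=\{s\mid p\in s\}$ and
$$R_c(s)=\begin{cases}Q(s)&\text{if $Q(s)$ is adequate for $s$,}\\ Q^-(s)&\text{otherwise.}\end{cases}$$
\end{definition}

\begin{lemma}[Truth Lemma]\label{lem.truth}
For every formula $\phi$ and every $s\in S_c$: $\M_c,s\vDash\phi$ iff $\phi\in s$.
\end{lemma}

\begin{proof}
We use induction on $\phi$; the atomic and Boolean cases are as usual. The case of $\nabla$ holds because $R_c(s)$ is adequate for $s$, by Prop.~\ref{prop.choice}. The case of $\bullet$ is Prop.~\ref{prop.acc}, since a witness $t$ must differ from $s$, and $R_c(s)$ and $Q(s)$ have the same members other than $s$.
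\end{proof}

\begin{theorem}\label{thm.main}
$\SK$ is sound and strongly complete for the class of all frames.
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. If $\Gamma\nvdash\phi$, extend $\Gamma\cup\{\neg\phi\}$ to some $s\in S_c$. By Lemma~\ref{lem.truth}, $\Gamma$ holds and $\phi$ fails at $s$ in $\M_c$.
\end{proof}

\section{Extensions}\label{sec.ext}

The last argument shows that $\Lambda$ is strongly complete for any class containing its canonical frame $\lr{S_c,R_c}$. To find the properties of this frame, we record what happens where a loop has been deleted.

\begin{fact}\label{fact.noloop}
If $s\notin R_c(s)$, then there is a formula $\nu$ such that $\bullet\nu\land\Delta\nu\in s$ and $\nu$ belongs to no member of $R_c(s)$.
\end{fact}

\begin{proof}
Here $Q(s)$ is not adequate for $s$. By Prop.~\ref{prop.bounds}, some $\nu$ with $\Delta\nu\in s$ splits $Q(s)$ but not $Q^-(s)=R_c(s)$. Negating $\nu$ if necessary (A2), we may assume that $\nu\in s$. Then $Q^-(s)$ is nonempty and none of its members contains $\nu$. Finally, $\bullet\nu\in s$ by Prop.~\ref{prop.acc}.
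\end{proof}

\subsection{Serial system}

In~\cite{Fan18}, following~\cite{Hum95,FWD15}, seriality is obtained by adding loops at dead ends. Our model has no dead ends.

\begin{theorem}
$\SK$ is sound and strongly complete for the class of serial frames.
\end{theorem}

\begin{proof}
It is enough to see that $R_c$ is serial. Either $sR_cs$, or $s$ contains a formula $\bullet\nu$ by Fact~\ref{fact.noloop}, and then it has a successor by Lemma~\ref{lem.truth}.
\end{proof}

\subsection{Transitive system}\label{sec.trans}

Fan's system $\SF$ adds four schemas to $\SK$:
\[
\begin{array}{ll}
\text{A4-1}&\Delta\phi\to\Delta\Delta\phi\\
\text{A4-2}&\Delta\phi\to\circ(\psi\to\Delta\phi)\\
\text{A4-3}&\bullet\psi\land\Delta\phi\land\circ(\neg\psi\to\phi)\to\Delta{\circ}(\neg\chi\to\phi)\\
\text{A4-4}&\bullet\psi\land\Delta\phi\land\circ(\neg\psi\to\phi)\to\circ(\neg\psi\to\circ(\neg\chi\to\phi))
\end{array}
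\]

\begin{proposition}\label{prop.sound4}
A4-1, A4-2, A4-3 and A4-4 are valid on transitive frames.
\end{proposition}

\begin{proof}
Let $w$ be a point of a transitive model, so that $R(v)\subseteq R(w)$ for all $v\in R(w)$. Note that $\Delta\alpha$ and $\circ\alpha$ hold at any point all of whose successors satisfy $\alpha$. If $\Delta\phi$ holds at $w$, it holds throughout $R(w)$, and this gives A4-1 and A4-2.

Suppose the antecedent of A4-3 and A4-4 holds at $w$. Then $\psi$ is true at $w$ and false at some $v\in R(w)$. So $\neg\psi\to\phi$ holds at $w$, hence at $v$, and thus $\phi$ holds at $v$. By $\Delta\phi$, it holds throughout $R(w)$. By transitivity, $\circ(\neg\chi\to\phi)$ holds throughout $R(w)$, and both consequents follow.
\end{proof}

\begin{theorem}
Both $\SF$ and $\SK+\text{A4-4}$ are sound and strongly complete for the class of transitive frames. In particular, A4-1, A4-2 and A4-3 are derivable in $\SK+\text{A4-4}$.
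\end{theorem}

\begin{proof}
Given Prop.~\ref{prop.sound4}, it remains to show that $R_c$ is transitive whenever $\Lambda$ contains A4-4. Suppose that $sR_ct$ and $tR_cu$, but $u\notin R_c(s)$. Then some $\phi$ belongs to every member of $R_c(s)$ but not to $u$. Indeed, if $u\notin Q(s)$, take $\phi\in E(s)\setminus u$. Otherwise $u=s\notin R_c(s)$, and we take $\phi=\neg\nu$ with $\nu$ as in Fact~\ref{fact.noloop}.

Since $u\in R_c(t)\setminus R_c(s)$, we have $s\neq t$; choose $\psi\in s\setminus t$. By Lemma~\ref{lem.truth} we may now argue in $\M_c$. The formulas $\bullet\psi$, $\Delta\phi$ and $\circ(\neg\psi\to\phi)$ are true at $s$. By A4-4 with $\chi=\phi$, so is $\circ(\neg\psi\to\circ(\neg\phi\to\phi))$, which is equivalent to $\circ(\neg\psi\to\circ\phi)$. As $\neg\psi\to\circ\phi$ is true at $s$, it is true at $t$. Hence $t$ satisfies $\circ\phi$ as well as $\phi$, and so $u$ satisfies $\phi$, a contradiction.
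\end{proof}

\subsection{Reflexive system}

Fan's system $\ST$ adds to $\SK$ the schema
$$\text{AT}\qquad\Delta\phi\land\phi\to\circ(\psi\to\phi).$$

\begin{theorem}
$\ST$ is sound and strongly complete for the class of reflexive frames.
\end{theorem}

\begin{proof}
At a reflexive point, $\Delta\phi\land\phi$ makes $\phi$ true at all successors, so AT is valid on reflexive frames. For completeness, let $\Lambda$ contain AT, and suppose that $s\notin R_c(s)$. Take $\nu$ as in Fact~\ref{fact.noloop}. By A1 and AT, $\circ(\top\to\nu)\in s$. By R4, $\circ\nu\in s$, contradicting $\bullet\nu\in s$. So $R_c$ is reflexive.
\end{proof}

\section{Concluding words}

We have shown that a canonical model for contingency and accident is obtained from the canonical relation for accident by deleting some loops. Each group of postulates has one task in the proof. Those for $\bullet$ supply the successors. The two bridge axioms place the contingent formulas between those that split $Q^-(s)$ and those that split $Q(s)$. The Boolean closure of the non-contingent formulas then forces one of these bounds to be attained.

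Since one definition of the model serves all the systems above, their results combine. For instance, $\SK+\text{AT}+\text{A4-4}$ is sound and strongly complete for the frames that are both reflexive and transitive. We have not examined whether the construction also shortens the treatment of Euclidean frames in~\cite{Fan21}.

\end{document}
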